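# A Short Convergence Proof for Compression-based Gradient Descent

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In compressed sensing, a signal $\mathbf{x}\in\mathbb{R}^n$ is estimated from measurements $\mathbf{y}=A\mathbf{x}+\mathbf{z}$, where $A\in\mathbb{R}^{m\times n}$ and $\mathbf{z}$ is noise. Jalali and Maleki [1] showed that a lossy compression code can supply the prior information this task needs. Beygi, Jalali, Maleki and Mitra [2], [3] turned that observation into an iterative method, compression-based gradient descent (C-GD).

Their main theorem concerns Gaussian $A$ and $\mathbf{z}$, and a code with per-symbol rate $r$ and supremum distortion $\delta$. As stated in [2], it says that if $m\ge 80nr(1+\epsilon)$, then with probability larger than $1-2^{-2\epsilon nr+1}$ the iterates satisfy, for all $k\ge0$,

$$\frac{\|\mathbf{x}^{k+1}-\tilde{\mathbf{x}}\|_2}{\sqrt n}\le 0.9\,\frac{\|\mathbf{x}^{k}-\tilde{\mathbf{x}}\|_2}{\sqrt n}+2\Big(2+\sqrt{\tfrac nm}\Big)^2\frac{\delta}{\sqrt n}+\frac{\sigma_z}{\sigma_a}\sqrt{\frac{8(1+\epsilon)nr}{m}}.\tag{1}$$

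Here $\tilde{\mathbf{x}}$ is the compressed version of $\mathbf{x}$, and $\sigma_a,\sigma_z$ set the scales of $A$ and $\mathbf{z}$.

The proof appears in [3]. As we recall it, each term of (1) is handled by a separate tool. The contraction uses an inner-product tail bound from [4], whose exponent must be optimized over two parameters. The distortion uses concentration of the largest singular value of $A$. The noise uses a chi-square bound followed by a conditional Gaussian bound.

Can one elementary estimate replace all three? We show that it can. We expand the gradient step around $\mathbf{x}$ instead of $\tilde{\mathbf{x}}$, so that $A$ never acts separately on the compression error. No singular value is then needed, and the distortion coefficient drops to $2.9$. The two remaining random terms are averages of products of Gaussians. Jensen's inequality reduces both to the case of independent factors. The whole proof uses one Gaussian integral and one union bound.

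The statement printed in [2] is false without two amendments, as Section IV shows. First, the code must return a nearest codeword, which is Assumption 1 of [3]. Second, [2] pairs the entry variance $\sigma_a^2/n$ with the step size $1/(m\sigma_a^2)$, which is too small by a factor of $n$. Either quantity can be corrected, and we treat both choices.

- If the variance is changed to $\sigma_a^2$, we prove (1) with the printed constants and probability for every $\epsilon>0$ and $n\ge2$.
- If the step size is changed to $n/(m\sigma_a^2)$, as in [3, Corollary 1], we prove the same for $\epsilon\le\epsilon_*\approx0.74$. For every larger $\epsilon$ we show that the claim is false, and that it becomes true when $8$ is replaced by $12$.

Several ingredients are borrowed. Comparing the new iterate with $\tilde{\mathbf{x}}$ and taking a union bound over codeword directions follows [3], [4]. The comparison is also familiar from iterative hard thresholding [5] and nonconvex projected gradient descent [6]. A dimension-free mismatch term appears in the noiseless analysis of [6, Theorem 2.6]. Polarization is a standard way to control randomly projected inner products; see [7] for related bounds.

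## II. Compression-based Gradient Descent

Let $\mathcal{Q}\subset\mathbb{R}^n$ be compact. Let $(f_r,g_r)$ be a code of rate $r>0$ whose codebook $\mathcal{C}\subset\mathbb{R}^n$ has at most $2^{nr}$ elements, and put $\delta=\sup_{\mathbf{x}\in\mathcal{Q}}\|\mathbf{x}-g_r(f_r(\mathbf{x}))\|_2$. From a starting point $\mathbf{x}^0$, C-GD computes

$$\mathbf{s}^k=\mathbf{x}^k+\alpha A^T(\mathbf{y}-A\mathbf{x}^k),\qquad \mathbf{x}^{k+1}=g_r(f_r(\mathbf{s}^k)).$$

**Assumption 1.** For every $\mathbf{s}\in\mathbb{R}^n$, the point $g_r(f_r(\mathbf{s}))$ is an element of $\mathcal{C}$ nearest to $\mathbf{s}$.

The threshold $\epsilon_*$ comes from the Chernoff exponent, in bits, of a product of two independent standard Gaussians:

$$I(t)=\sup_{0\le\lambda<1}\log_2\big(e^{\lambda t}\sqrt{1-\lambda^2}\big).$$

Set $\gamma=80\,I(1/\sqrt{40})\approx1.425$ and $\epsilon_*=(\gamma-1)/(2-\gamma)\approx0.74$.

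**Theorem 1.** *Let Assumption 1 hold. Fix $\mathbf{x}\in\mathcal{Q}$ and $\mathbf{x}^0\in\mathbb{R}^n$, and let $\tilde{\mathbf{x}}=g_r(f_r(\mathbf{x}))$. Let $A$ have i.i.d. $\mathcal{N}(0,\nu^2)$ entries, let $\mathbf{z}\sim\mathcal{N}(0,\sigma_z^2I_m)$ be independent of $A$, and let $\alpha=1/(m\nu^2)$. If $\epsilon>0$ and $m\ge80nr(1+\epsilon)$, then with probability larger than $1-2^{-2\epsilon nr+1}$, for all $k\ge0$,*

$$\|\mathbf{x}^{k+1}-\tilde{\mathbf{x}}\|_2\le0.9\,\|\mathbf{x}^{k}-\tilde{\mathbf{x}}\|_2+2.9\,\delta+\frac{\sigma_z}{\nu}\sqrt{\frac{K(1+\epsilon)nr}{m}},\tag{2}$$

*where $K=8$ if $\epsilon\le\epsilon_*$ and $K=12$ otherwise.*

**Corollary 1.** *In the setting of Theorem 1, inequality (1) holds for all $k\ge0$, with probability larger than $1-2^{-2\epsilon nr+1}$, in each of the following cases:*

*(a) $\nu^2=\sigma_a^2$, $\alpha=1/(m\sigma_a^2)$, $n\ge2$, and $\epsilon>0$ is arbitrary;*

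*(b) $\nu^2=\sigma_a^2/n$, $\alpha=n/(m\sigma_a^2)$, and $0<\epsilon\le\epsilon_*$.*

*With the scaling in (b) and $12$ in place of $8$, it holds for every $\epsilon>0$.*

*Proof.* Divide (2) by $\sqrt n$ and use $2.9\le2(2+\sqrt{n/m})^2$. In case (a), $K/n\le8$. With the scaling in (b), $\nu\sqrt n=\sigma_a$. ∎

Iterating (2) gives

$$\limsup_{k\to\infty}\|\mathbf{x}^k-\tilde{\mathbf{x}}\|_2\le29\,\delta+10\,\frac{\sigma_z}{\nu}\sqrt{\frac{K(1+\epsilon)nr}{m}}.$$

For example, the $\ell$-sparse vectors in the unit ball admit a code with $\delta\le1/n$ and $nr=O(\ell\log n)$, obtained by recording the support and quantizing the entries. With $O(\ell\log n)$ noiseless measurements, the limiting distance to $\tilde{\mathbf{x}}$ is then at most $29/n$ with high probability. The corresponding bound from (1) carries an extra factor of order $n/m$.

## III. Proof of Theorem 1

**Lemma 1.** *Let $(U_i,V_i)$, $1\le i\le m$, be i.i.d. jointly Gaussian pairs with $\mathcal{N}(0,1)$ marginals and correlation $\rho$. For $t>0$,*

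$$\mathbb{P}\Big(\frac1m\sum_{i=1}^mU_iV_i-\rho>(1+|\rho|)\,t\Big)\le2^{-mI(t)}.$$

*Moreover, $I(t)/t^2$ is nonincreasing, and $I(t)\ge0.7t^2$ for $t^2\le1/20$.*

*Proof.* The variables $U_i\pm V_i$ are independent with variances $2(1\pm\rho)$, and $4U_iV_i=(U_i+V_i)^2-(U_i-V_i)^2$. Hence $X_i=(U_iV_i-\rho)/(1+|\rho|)$ has the law of

$$\frac{1+\rho}{1+|\rho|}\cdot\frac{G^2-1}{2}+\frac{1-\rho}{1+|\rho|}\cdot\frac{1-H^2}{2},$$

where $G,H$ are independent standard Gaussians. Both weights lie in $[0,1]$. For centered $Y$ and $\theta\in[0,1]$, Jensen's inequality gives $\mathbb{E}e^{\theta Y}\le(\mathbb{E}e^{Y})^\theta\le\mathbb{E}e^{Y}$. We may therefore raise both weights to $1$ and obtain

$$\mathbb{E}e^{\lambda X_i}\le\mathbb{E}e^{\lambda(G^2-H^2)/2}=(1-\lambda^2)^{-1/2},\qquad0\le\lambda<1.$$

Markov's inequality applied to $e^{\lambda\sum_iX_i}$ gives the tail bound.

For the remaining claims, substitute $\lambda=\mu t$ and expand the logarithm:

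$$\frac{I(t)}{t^2}=\frac1{\ln2}\,\sup_{0\le\mu<1/t}\Big(\mu-\frac{\mu^2}{2}-\frac{\mu^4t^2}{4}-\frac{\mu^6t^4}{6}-\cdots\Big).$$

This is nonincreasing in $t$. At $t^2=1/20$, the choice $\mu=1$ gives at least $(\frac12-\frac1{76})/\ln2>0.7$. ∎

*Proof of Theorem 1.* After dividing $A$, $\mathbf{y}$ and $\mathbf{z}$ by $\nu$, we may assume that $A$ has standard Gaussian entries, $\alpha=1/m$, and $\mathbf{z}=\sigma\mathbf{w}$. Here $\sigma=\sigma_z/\nu$, and $\mathbf{w}\sim\mathcal{N}(0,I_m)$ is independent of $A$.

Write $R=nr$ and $\tau^2=K(1+\epsilon)R/(4m)$, so that the last term of (2) is $2\sigma\tau$. Then

$$mI(1/\sqrt{20})\ge2.8(1+\epsilon)R,\qquad mI(\tau)\ge(1+2\epsilon)R.\tag{3}$$

The first bound follows from $I(1/\sqrt{20})\ge0.035$. For the second, if $K=12$ then $\tau^2<1/20$, so $mI(\tau)\ge2.1(1+\epsilon)R$. If $K=8$ then $\tau^2\le1/40$, so monotonicity gives $mI(\tau)\ge\gamma(1+\epsilon)R$. This is at least $(1+2\epsilon)R$ because $\epsilon\le\epsilon_*$.

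*The union bound.* Let $\mathcal{U}$ consist of the normalizations of the nonzero vectors $\mathbf{c}-\tilde{\mathbf{x}}$ with $\mathbf{c}\in\mathcal{C}$. Let $\mathcal{V}$ consist of the normalizations of the nonzero vectors $\mathbf{x}-\mathbf{c}$ with $\mathbf{c}\in\mathcal{C}\cup\{\mathbf{x}^0\}$. These sets are deterministic, with $|\mathcal{U}|\le2^R-1$ and $|\mathcal{V}|\le2^R+1$. Consider the event that

$$\tfrac1m\langle A\mathbf{u},A\mathbf{v}\rangle-\langle\mathbf{u},\mathbf{v}\rangle\le0.45,\qquad\tfrac1m\langle A\mathbf{u},\mathbf{w}\rangle\le\tau\tag{4}$$

for all $\mathbf{u}\in\mathcal{U}$ and $\mathbf{v}\in\mathcal{V}$. Lemma 1 applies to the first inequality with $\rho=\langle\mathbf{u},\mathbf{v}\rangle$ and $t=1/\sqrt{20}$, since $2/\sqrt{20}<0.45$. It applies to the second with $\rho=0$ and $t=\tau$. By (3), the event fails with probability less than

$$2^{2R}\,2^{-2.8(1+\epsilon)R}+2^{R}\,2^{-(1+2\epsilon)R}\le2^{-2\epsilon R+1}.$$

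*One iteration.* Assume (4) and fix $k$. If $\mathbf{x}^{k+1}=\tilde{\mathbf{x}}$, then (2) is trivial. Otherwise write $\mathbf{x}^{k+1}=\tilde{\mathbf{x}}+d\mathbf{u}$ with $d>0$ and $\mathbf{u}\in\mathcal{U}$. Assumption 1 gives $\|\mathbf{s}^k-\tilde{\mathbf{x}}-d\mathbf{u}\|_2^2\le\|\mathbf{s}^k-\tilde{\mathbf{x}}\|_2^2$, that is, $d\le2\langle\mathbf{u},\mathbf{s}^k-\tilde{\mathbf{x}}\rangle$.

The vector $\mathbf{h}=\mathbf{x}-\mathbf{x}^k$ is zero or a positive multiple of an element of $\mathcal{V}$, and

$$\mathbf{s}^k-\tilde{\mathbf{x}}=(\mathbf{x}-\tilde{\mathbf{x}})+\big(\tfrac1mA^TA\mathbf{h}-\mathbf{h}\big)+\tfrac{\sigma}{m}A^T\mathbf{w}.$$

Take the inner product with $2\mathbf{u}$ and apply (4):

$$d\le2\delta+0.9\|\mathbf{h}\|_2+2\sigma\tau\le0.9\|\mathbf{x}^k-\tilde{\mathbf{x}}\|_2+2.9\,\delta+2\sigma\tau.$$

This is (2). ∎

## IV. Why the Amendments Are Needed

This section is not used in the proof above. It shows that the changes to the statement of [2] are forced.

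Take $nr=1$, $\epsilon=2$, $m=240$ and $n=1000$, so that the claimed probability exceeds $7/8$. Let $\mathcal{Q}=\mathcal{C}=\{\mathbf{0},\mathbf{e}_1\}$, $\mathbf{x}=\mathbf{0}$, $\mathbf{x}^0=\mathbf{e}_1$ and $\sigma_z=0$. For a code that fixes both points, $\delta=0$, and (1) fails whenever $\mathbf{x}^1=\mathbf{e}_1$.

- *Without Assumption 1*, the code may send every nonzero vector to $\mathbf{e}_1$. Then $\mathbf{x}^1=\mathbf{e}_1$ almost surely.
- *With Assumption 1 and the printed scaling*, the first coordinate of $\mathbf{s}^0$ is $1-\alpha\|A\mathbf{e}_1\|_2^2$, and $\mathbb{E}\,\alpha\|A\mathbf{e}_1\|_2^2=1/n$. By Markov's inequality, $\mathbf{x}^1=\mathbf{e}_1$ with probability at least $1-2/n$.

The range of $\epsilon$ in Corollary 1(b) is also exact.

**Proposition 1.** *For every $\epsilon>\epsilon_*$ there is an instance satisfying Assumption 1, with $\nu^2=\sigma_a^2/n$, $\alpha=n/(m\sigma_a^2)$ and $80nr(1+\epsilon)\le m<n$, in which (1) fails at $k=0$ with probability greater than $2^{-2\epsilon nr+1}$.*

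*Proof.* We have $\gamma(1+\epsilon)<1+2\epsilon$, and $I$ is finite and convex, hence continuous. So we can choose $t>1/\sqrt{40}$ with

$$\eta:=1+2\epsilon-80(1+\epsilon)I(t)>0.$$

For a large integer $R$, set $n=2^R$, $r=R/n$, $m=\lceil80(1+\epsilon)R\rceil$, $\sigma_a^2=n$ and $\sigma_z=1$. Use the nearest-codeword code for

$$\mathcal{Q}=\mathcal{C}=\{\mathbf{0},2t\mathbf{e}_1,\dots,2t\mathbf{e}_{n-1}\},$$

and let $\mathbf{x}=\mathbf{x}^0=\mathbf{0}$. Then $\delta=0$, and $\mathbf{s}^0=A^T\mathbf{z}/m$ has coordinates $s_1,\dots,s_n$. If $s_j>t$ for some $j<n$, then $\mathbf{x}^1\ne\mathbf{0}$. In that case $\|\mathbf{x}^1\|_2=2t>\sqrt{8(1+\epsilon)R/m}$, which violates (1).

Each $s_j$ is an average of $m$ i.i.d. variables with moment generating function $(1-\lambda^2)^{-1/2}$. Cramér's theorem [8, Theorem 2.2.3] states that an average of $m$ i.i.d. real variables lies in a given open set $O$ with probability at least $\exp(-m\inf_O\Lambda^*-o(m))$, where $\Lambda^*$ is the Legendre transform of their log-moment generating function. Here $\Lambda^*=I\ln2$ on $(0,\infty)$, so

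$$\mathbb{P}(s_j>t)\ge2^{-mI(t)-o(m)}.$$

For $i\ne j$, the variable $(s_i+s_j)/\sqrt2$ has the law of $s_1$. Lemma 1 therefore gives

$$\mathbb{P}(s_i>t,\ s_j>t)\le\mathbb{P}(s_1>1/\sqrt{20})\le2^{-2.8(1+\epsilon)R}.$$

By Bonferroni's inequality, (1) fails with probability at least

$$(2^R-1)\,2^{-mI(t)-o(m)}-2^{2R-2.8(1+\epsilon)R}\ \ge\ 2^{-2\epsilon R}\big(2^{\eta R-o(R)}-1\big).$$

For large $R$ this exceeds $2^{-2\epsilon R+1}$, and $m<n$. ∎
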